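# Cubic convergence of Chebyshev–Halley methods for integral equations with bounded second derivative and almost every right-hand side

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the second derivative of an operator is only bounded, the Chebyshev–Halley methods are known to converge with order two, and for scalar equations no better estimate holds in general. We prove that for nonlinear integral equations the third order typically survives. Consider a Urysohn system over a measure without atoms. Suppose that its kernel has a bounded measurable second derivative in the unknown and, together with its derivatives, is continuous in the mean in the free variable. Then, for all continuous right-hand sides outside a Haar null set, the methods converge locally with R-order at least three at every regular solution. For smooth data we study scalar Hammerstein equations on a smooth domain of $\mathbb R^d$, with a $C^2$ kernel or the Dirichlet Green kernel. For almost every smooth right-hand side, the R-order at regular solutions is at least three if $d\ge2$ and at least $5/2$ if $d=1$. Examples show that the exponents in our estimates cannot be raised.

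*Keywords:* Nonlinear integral equations; Third-order method; Bounded second derivative; Order of convergence; Haar null set

*AMS classification:* 65J15; 45G10; 47H30

## 1. Introduction

The classical third-order processes for an equation $F(u)=0$ in a Banach space belong to the family

$$u_{n+1}=u_n-\Big(I+\tfrac12L_F(u_n)[I-\alpha L_F(u_n)]^{-1}\Big)F'(u_n)^{-1}F(u_n),\tag{1}$$

where $L_F(u)=F'(u)^{-1}F''(u)F'(u)^{-1}F(u)$; see [11]. The values $\alpha=0,\frac12,1$ give the Chebyshev, Halley and super-Halley methods. Each step costs more than a step of Newton's method, and the reason for paying this cost is the order of convergence.

Gutiérrez and Hernández [12] proved that (1) converges when $F''$ is merely bounded. Their convergence conditions were later refined, for instance in [1]. However, their error estimates have order two, as Newton's method does. The subsequent literature recovers a higher order by restoring smoothness: if $F''$ is Hölder continuous with exponent $p$, the order is $2+p$ [7, 14, 18]. For scalar equations this is unavoidable (Example 2). So it is natural to ask whether the methods studied in [12] are still of third order in any substantial class of problems.

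Our goal is to answer this question for the first application named in [12], nonlinear integral equations:

$$F(u)(s)=u(s)-f(s)-\int_\Omega k(s,t,u(t))\,d\mu(t)=0.\tag{2}$$

We call a solution $u^*$ *regular* if $F'(u^*)$ is invertible. A sequence has *R-order at least $q$* if $\|u_n-u^*\|\le C\gamma^{q^n}$ in the maximum norm, for some $\gamma<1$. We obtain two results.

The first concerns general systems (2). Assume that $\mu$ has no atoms and that the kernel satisfies conditions (i) and (ii) of Section 2, which require no continuity of its second derivative in $t$ or in the unknown. Then **for almost every continuous $f$, every method (1) converges locally with R-order at least three at every regular solution** (Main Theorem 3.3).

A typical continuous function is very rough, so the second result concerns smooth data. We consider scalar equations $u=f+K\phi(u)$ in $d$ variables, where $K$ gains two derivatives. They include the Dirichlet problem for $-\Delta u=\phi(u)+g$. Let $\phi''$ be bounded ($p=0$) or Hölder continuous with exponent $p$. At a regular $C^2$ solution with nondegenerate critical points, the order $2+p$ improves to

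$$\min\{3,\;2+p+d/2\}.$$

For almost every smooth $f$, all regular solutions are of this kind (Main Theorem 4.2 and Theorem 4.3).

Both main theorems also cover Newton's method for a merely Lipschitz nonlinearity, if the starting point is close to the solution in a stronger norm. The orders are then $2$ and $\min\{2,1+d/2\}$. For a Lipschitz function of one real variable, Newton's method need not converge locally at all [16].

The ideas have precedents outside the theory of third-order methods. The first theorem is inspired by regularization by noise for ordinary differential equations, due to Davie [6] and Catellier and Gubinelli [4]. Its closest relatives are [8, 13], where suitable continuous perturbations, in fact almost all of them, are shown to produce smooth flows. That setting corresponds to the Volterra kernel on an interval. We give a direct argument for general kernels and arbitrary measures without atoms. The second theorem uses the fact that composition is better behaved at functions with nonvanishing gradient, as in [3, 22]. Conditions on the measure of sublevel sets also give rates for semismooth Newton methods [21]. Here no semismoothness or piecewise structure is assumed.

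## 2. Recurrence relations

Let $\Omega$ be a compact metric space with a finite Borel measure $\mu$, and let $X=C(\Omega;\mathbb R^N)$ with the maximum norm $\|\cdot\|$. For a scalar or tensor valued Borel function $H$ on $\Omega\times\mathbb R^N$, put

$$[H]=\inf\Big\{\int g\,d\mu:\ |H(t,z)|\le g(t)\text{ for all }t,z\Big\}.$$

We take $m=2$ for the family (1), with any fixed real $\alpha$, and $m=1$ for Newton's method. Our assumptions are the following.

(i) Each $k(s,t,\cdot):\mathbb R^N\to\mathbb R^N$ has a locally Lipschitz derivative of order $m-1$. We write $k_i=\partial_z^ik$, where $k_m(s,t,\cdot)$ is any fixed function that agrees almost everywhere with the $m$th derivative.

(ii) For $0\le i\le m$, the functions $k_i(s)=k_i(s,\cdot,\cdot)$ are Borel, $[k_i(s)]<\infty$, and $[k_i(s')-k_i(s)]\to0$ as $s'\to s$.

For example, let $k=G(s,t)\phi(t,z)$ satisfy (i). Then (ii) holds if $\phi$ and its $z$-derivatives up to order $m$ are bounded and Borel, and $s\mapsto G(s,\cdot)$ is continuous into $L^1(\mu)$. This covers the usual continuous, weakly singular and Volterra kernels.

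The metric

$$\varrho(s,s')=\operatorname{dist}(s,s')+\sum_{i=0}^m[k_i(s)-k_i(s')]$$

induces the topology of $\Omega$. Let $Z\subset X$ be the Hölder space with norm

$$\|v\|_Z=\max\Big\{\|v\|,\ \sup_{s\ne s'}\frac{|v(s)-v(s')|}{\varrho(s,s')^{1/2}}\Big\}.$$

By the Arzelà–Ascoli theorem, its closed balls are compact in $X$. Define

$$\Phi_i(u)(e_1,\dots,e_i)(s)=\int k_i(s,t,u(t))\big(e_1(t),\dots,e_i(t)\big)\,d\mu(t).$$

From (ii) we get

$$\|\Phi_i(u)(e_1,\dots,e_i)\|_Z\le C\|e_1\|\cdots\|e_i\|.\tag{3}$$

We have $F(u)=u-f-\Phi_0(u)$, and the iterations are performed with

$$F'(u)=I-\Phi_1(u),\qquad F''(u)=-\Phi_2(u).$$

If $k_m$ is continuous in $z$, these are the Fréchet derivatives in $X$. Otherwise we take the formulas as definitions. The identities

$$F'(u)^{-1}=I+\Phi_1(u)F'(u)^{-1}=I+F'(u)^{-1}\Phi_1(u)$$

and (3) show that $F'(u)$ is invertible on $X$ if and only if it is invertible on $Z$, and that a bound for either inverse gives a bound for the other.

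Let $u^*$ be a solution and $u=u^*+e$, and denote the next iterate by $u^*+e_+$. The Taylor remainders are

$$R_1=-F(u)+F'(u)e,\qquad R_2=R_1-\tfrac12F''(u)(e,e).$$

For Newton's method,

$$F'(u)e_+=R_1.\tag{4}$$

**Lemma 2.1.** *Let $m=2$, let $u^*$ be regular, and let $\|e\|$ be small. Then the step (1) is defined, $F'(u)^{-1}$ is uniformly bounded, and*

$$F'(u)e_+=R_2+\tfrac12F''(u)(e-y,e)+\tfrac12F''(u)(y,e-\tilde y),\tag{5}$$

*where $\|e-y\|+\|e-\tilde y\|\le C\|e\|^2$. Consequently,*

$$\|e_+\|_Z\le C\big(\|R_2\|_Z+\|e\|^3\big)\le C'\|e\|^2.\tag{6}$$

**Proof.** The Lipschitz constants in $z$ of $k_1(s)$ and $k_1(s)-k_1(s')$ are bounded by any majorants of $k_2(s)$ and $k_2(s)-k_2(s')$, respectively. Hence $F'$ is Lipschitz on $X$, which gives the bound on its inverse, and $\|R_1\|_Z\le C\|e\|^2$.

Put $y=F'(u)^{-1}F(u)$. Then $e-y=F'(u)^{-1}R_1$ and $\|L_F(u)\|\le C\|e\|$. So $\tilde y=[I-\alpha L_F(u)]^{-1}y$ exists and $\|\tilde y-y\|\le C\|e\|^2$. By (1),

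$$F'(u)e_+=R_1-\tfrac12F''(u)(y,\tilde y),$$

which is (5). Finally, (6) follows from (3). □

So the order depends on the size of $R_2$. In general its integrand is no smaller than $|e|^2$. In the next two sections we show that cancellation in the integral supplies the missing factor.

## 3. Convergence study: continuous data

We use Christensen's notion of a null set [5]. A universally measurable subset $S$ of a separable Banach space is *Haar null* if there is a random element $\xi$ such that $\mathbb P(f_0+\xi\in S)=0$ for every $f_0$. Countable unions of Haar null sets are Haar null, and their complements are dense. In finite dimensions they are the Lebesgue null sets. "Almost every" will mean outside a Haar null set.

Throughout this section **$\mu$ has no atoms**. We begin by constructing $\xi$.

Fix a $C^\infty$ probability density on $\mathbb R$ that is positive exactly on $(-1,1)$. Let $\Theta:\mathbb R\to(-1,1)$ be the increasing homeomorphism that carries the standard Gaussian law to this density. Given $r>0$, take a finite continuous partition of unity $\{\chi_i\}$ on $\Omega$ whose supports have diameter at most $r$. Let $\xi^{(r)}\in X$ have $N$ independent components of the form

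$$\Theta\Big(\sum_i\gamma_i\sqrt{\chi_i(t)}\Big),$$

where the $\gamma_i$ are independent standard Gaussian variables. The law of $\xi^{(r)}(t)$ depends neither on $t$ nor on $r$. Values at two points more than $r$ apart are independent. So, for every Borel function $H$ with $|H|\le1$,

$$\operatorname{Var}\int H(t,\xi^{(r)}(t))\,d\mu\le b(r)^2:=(\mu\otimes\mu)\{\operatorname{dist}\le r\}.\tag{7}$$

Since $\mu$ has no atoms, $b(r)\to0$ as $r\to0$.

For radii $r_j$ to be chosen, take independent $\xi_j=\xi^{(r_j)}$ and set

$$\xi=\sum_{j\ge1}2^{-j}\xi_j,\qquad \xi_{<j}=\sum_{l<j}2^{-l}\xi_l.$$

The vector $\xi(t)-\xi_{<j}(t)$ has a density $\pi_j$ that is independent of $t$ and of the radii. Its derivatives of order $n$ have $L^1$ norm at most $C_n2^{jn}$. For $v\in X$ define

$$T_H(v)=\int H(t,\xi(t)+v(t))\,d\mu,$$

$$T_H^j(v)=\iint H(t,\xi_{<j}(t)+v(t)+z)\,\pi_j(z)\,dz\,d\mu.$$

**Lemma 3.1.** *Let $V_1\subset V_2\subset\cdots$ be compact subsets of $X$, and let $\eta_j>0$. The radii can be chosen so that, for every $j$ and every Borel function $H$ with $|H|\le1$, the quantity*

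$$\sup_{v\in V_j}|T_H(v)-T_H^j(v)|$$

*is bounded by a random variable of mean at most $\eta_j$.*

**Proof.** Fix $v$ and condition on $\xi_1,\dots,\xi_{j-1}$. Then $T_H^{j+1}(v)$ has mean $T_H^j(v)$ and, by (7), variance at most $b(r_j)^2$. Both functionals are Lipschitz in $v$ with constant $C2^j$. Therefore, if $V_j$ has a $\delta$-net with $M$ points,

$$\mathbb E\sup_{V_j}|T_H^{j+1}-T_H^j|\le Mb(r_j)+C2^j\delta.$$

Choose first $\delta$ and then $r_j$ so that the right side is at most $2^{-j}\min_{i\le j}\eta_i$. This choice does not depend on $H$.

If $H$ is continuous, then $T_H^l(v)\to T_H(v)$ for every $v$. Hence

$$\sum_{l\ge j}\sup_{V_l}|T_H^{l+1}-T_H^l|$$

is a majorant with the required mean.

Now suppose that $H_n\to H$ pointwise, where $|H_n|\le1$ and each $H_n$ has such a majorant $Y_n$. By dominated convergence, $T_{H_n}(v)\to T_H(v)$ and $T_{H_n}^j(v)\to T_H^j(v)$ for every $v$ and every realization. So $\liminf Y_n$ is a majorant for $H$, and its mean is at most $\eta_j$ by Fatou's lemma. A class of $[-1,1]$-valued functions that contains the continuous ones and is closed under pointwise limits contains all the Borel ones [15, §11]. □

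The next lemma is the main step. After a random shift, the operator becomes infinitely differentiable on $Z$.

**Lemma 3.2.** *The radii can be chosen so that the following holds for every $f_0\in X$, with probability one. For $f=f_0+\xi$, the map*

$$Z\to Z,\qquad v\mapsto\Phi_0(f+v),$$

*is of class $C^\infty$, and each of its derivatives is bounded on bounded sets. For $i\le m$, its $i$th derivative is $\Phi_i(f+v)$.*

**Proof.** Let $\mathcal W$ consist of the components of all the integrands

$$k_i(s)(e_1,\dots,e_i),\qquad \frac{k_i(s)-k_i(s')}{\varrho(s,s')^{1/2}}(e_1,\dots,e_i),$$

where $i\le m$, $s\ne s'$ and $\|e_l\|_Z\le1$. This family is totally bounded for $[\,\cdot\,]$. Indeed, $k_i(s)$ is continuous in $s$, and the unit ball of $Z$ is compact in $X$. The quotient is continuous off the diagonal and has seminorm at most $\varrho(s,s')^{1/2}$.

Put $\delta_j=2^{-j^2}$. Choose a finite $\delta_j$-net $H_{j,1},\dots,H_{j,M_j}$ for $\mathcal W$. By truncation we may take its elements bounded by some $B_j$. Choose the radii by Lemma 3.1, with

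$$V_j=\{v:\|v\|_Z\le j\},\qquad \eta_j=2^{-j}\delta_j/(M_jB_j).$$

Given $f_0$, apply that lemma to $H_{j,l}(t,f_0(t)+z)/B_j$. By Markov's inequality and the Borel–Cantelli lemma, almost surely $\sup_{V_j}|T_H-T_H^j|\le\delta_j$ for all large $j$ and all the shifted elements $H$ of the $j$th net. Both $T_H$ and $T_H^j$ are linear in $H$ and bounded by $[H]$, and the shift preserves $[\,\cdot\,]$. So the same estimate holds, with $3\delta_j$, for every shifted element of $\mathcal W$.

Define

$$\Phi_i^j(v)=\int\Phi_i(f_0+\xi_{<j}+v+z)\,\pi_j(z)\,dz,$$

where $z$ is regarded as a constant function and the integral is taken pointwise. By the definition of $\mathcal W$, we have proved that for large $j$

$$\sup_{\|v\|_Z\le j}\|\Phi_i(f+v)-\Phi_i^j(v)\|\le3\delta_j,\qquad i\le m,\tag{8}$$

in the norm of $i$-linear maps on $Z$.

Differentiating $\pi_j$ and using Taylor's formula, we see that $\Phi_0^j:Z\to Z$ is smooth, with $\|D^n\Phi_0^j\|\le C_n2^{jn}$. Convolution commutes with weak derivatives, so $D^i\Phi_0^j=\Phi_i^j$ for $i\le m$.

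Let $\Psi_j=\Phi_0^{j+1}-\Phi_0^j$. We claim that for each $n$ there is $c_n>0$ such that

$$\|D^n\Psi_j(v)\|=O(2^{-c_nj^2})\qquad\text{for }\|v\|_Z\le j-n.$$

For $n=0$ this follows from (8). For $0<\tau\le1$, Taylor's formula gives

$$\|D^{n+1}\Psi_j(v)\|\le\frac2\tau\sup_{\|v'-v\|_Z\le1}\|D^n\Psi_j(v')\|+\tau\sup\|D^{n+2}\Psi_j\|.$$

Taking $\tau=2^{-c_nj^2/2}$ proves the claim for $n+1$, with $c_{n+1}=c_n/4$.

Thus $\Phi_0^j$ and all its derivatives converge uniformly on bounded sets. By (8), the limits of the derivatives of order $i\le m$ are $\Phi_i(f+\cdot)$. □

**Main Theorem 3.3.** *Assume (i) and (ii), and let $\mu$ have no atoms. For almost every $f\in X$, the following assertions hold at every regular solution $u^*$ of (2).*

(a) *For Newton's method ($m=1$), or for any method (1) ($m=2$), the step is defined and satisfies*

$$\|e_+\|_Z\le C\|e\|_Z^{m+1}$$

*whenever $\|e\|_Z$ is small enough.*

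(b) *Let $m=2$ and $\alpha\in\mathbb R$. For every $u_0\in X$ close enough to $u^*$ in the maximum norm, the sequence (1) is well defined and converges to $u^*$ with R-order at least three.*

*Assertion (b) remains true if (ii) is only assumed with $z$ restricted to each bounded set.*

**Proof.** Call $f$ *good* if for each integer $\rho\ge1$ there is an integer $C$ such that

$$\Big\|\Phi_0(f+v')-\sum_{i=0}^m\frac1{i!}\Phi_i(f+v)(v'-v)^i\Big\|_Z\le C\|v'-v\|_Z^{m+1},\tag{9}$$

$$\|(\Phi_1(f+v')-\Phi_1(f+v))w\|_Z\le C\|v'-v\|_Z\|w\|_Z\tag{10}$$

for all $v,v',w$ in the ball of radius $\rho$ in $Z$.

These are Borel conditions on $(f,v,v',w)\in X^4$, by Fubini's theorem and because the norm of $Z$ is a supremum over countably many points. The set of $f$ that are not good is obtained from Borel sets by projections and countable unions and intersections. It is therefore analytic, and so universally measurable [15, §21]. By Lemma 3.2 it is Haar null.

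Let $f$ be good. Since $u^*-f=\Phi_0(u^*)\in Z$, estimate (9) gives $\|R_m\|_Z\le C\|e\|_Z^{m+1}$. For $m=2$, (a) now follows from (6). For $m=1$, (10) shows that $F'(u)^{-1}$ is uniformly bounded on $Z$ when $\|e\|_Z$ is small, and (a) follows from (4).

In (b), estimate (6) gives $\|u_1-u^*\|_Z\le C\|u_0-u^*\|^2$. So (a) applies from the second step on.

For the last assertion, multiply $k$ by a function in $C_c^\infty(\mathbb R^N)$ equal to one for $|z|\le n$. This changes neither the equation nor the iteration in the ball $\|u\|<n$. Now take the union of the exceptional sets over $n$. □

## 4. Convergence study: smooth data

Now let $\Omega\subset\mathbb R^d$ be a bounded smooth domain. In $C(\overline\Omega)$ we consider the scalar equation

$$u=f+K\phi(u).\tag{11}$$

Put $D=\max\{d,2\}$, $D'=D/(D-1)$, and

$$\|g\|_*=\sup\Big\{\Big|\int_\Omega gw\Big|:\ w\in C^1(\overline\Omega),\ \|w\|_{W^{1,D'}}\le1\Big\}.$$

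In this section we assume the following.

(iii) $K$ is linear, $\|Kg\|_{W^{2,2D}}\le C\|g\|_{L^{2D}}$, and $\|Kg\|_{W^{1,D}}\le C\|g\|_*$.

(iv) $\phi^{(m-1)}$ is locally Lipschitz, and $h=\phi^{(m)}$ is a locally bounded Borel version of its derivative. Either $p=0$, or $0<p<1$ and $h$ is locally Hölder continuous with exponent $p$.

(v) $u^*\in C^2(\overline\Omega)$ is a regular solution, and for some $0<\beta\le D$,

$$\big|\{x\in\Omega:|\nabla u^*(x)|\le t\}\big|\le Ct^\beta,\qquad t>0.$$

Condition (iii) is immediate for an integral operator with kernel in $C^2(\overline\Omega\times\overline\Omega)$. For the Dirichlet Green operator of $-\Delta$, it consists of the classical estimates $L^r\to W^{2,r}$ and $W^{-1,r}\to W^{1,r}$, $1<r<\infty$ [10, 19].

The inequality in (v) holds with $\beta=d$ if all critical points of $u^*$ in $\overline\Omega$ are nondegenerate. It holds with $\beta=D$ if there are no critical points.

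Since our assertions are local, we may assume that $\phi$ has compact support. By (iii) and the embedding $W^{2,2D}\subset C^1(\overline\Omega)$, the operator $K$ has a kernel that is continuous in the mean. So Section 2 applies.

We write

$$\theta=\beta/D,\qquad q=m+\min\{1,p+\theta\},\qquad \nu(e)=\max\big\{\|e\|_{W^{1,D}},\ \|e\|_{W^{2,2D}}^2\big\}.$$

For small $\varepsilon=\nu(e)>0$ we put $\ell=\log(1/\varepsilon)$. The notation $A\lesssim B$ means $A\le C\ell^CB$, with $C$ independent of $e$.

**Lemma 4.1.** *If $\varepsilon=\nu(e)$ is small, then uniformly in $\tau\in[0,1]$,*

$$\big\|e^m\big(h(u^*+e)-h(u^*+\tau e)\big)\big\|_*\lesssim\varepsilon^q.$$

**Proof.** By the Sobolev embedding, $\|\nabla e\|\le C_0\sqrt\varepsilon$ for some $C_0\ge1$. We also have

$$|e(x)|\le C\|e\|_{L^1}+C\int_\Omega|\nabla e(y)|\,|x-y|^{1-d}\,dy.$$

Split the integral at $|x-y|=\varepsilon$ and use Hölder's inequality in the outer part. This gives a familiar logarithmic estimate (compare [2]):

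$$\|e\|\lesssim\varepsilon.\tag{12}$$

*Decomposition of $h$.* Let $h^\lambda$ be a standard mollification of $h$ at scale $\lambda$. Let $\lambda$ run through $\varepsilon,2\varepsilon,4\varepsilon,\dots,\Lambda$, where $1\le\Lambda<2$. Then

$$h=(h-h^\varepsilon)+\sum_{\lambda<\Lambda}(h^\lambda-h^{2\lambda})+h^\Lambda.$$

There are $O(\ell)$ terms. Each term $\psi$ has a scale $\lambda\in[\varepsilon,2]$ for which

$$|\psi|\le C\lambda^p,\qquad |\psi(z)-\psi(z')|\le C\lambda^{p-1}(|z-z'|+\varepsilon).\tag{13}$$

Put $U_\sigma=u^*+\sigma e$, and take $w\in C^1(\overline\Omega)$ with $\|w\|_{W^{1,D'}}\le1$. It is enough to prove

$$\Big|\int we^m\big(\psi(U_1)-\psi(U_\tau)\big)\Big|\lesssim\varepsilon^{m+1}\lambda^{p+\theta-1},\tag{14}$$

because the right side is at most $C\varepsilon^q$.

*A weight.* Define

$$\omega_0=\frac1{|\nabla u^*|+\sqrt\lambda},\qquad \omega=\omega_0+\frac{|\nabla e|}{\varepsilon}+\frac{|\nabla^2e|}{\sqrt\varepsilon},\qquad J=\int\big(|w|\omega^2+|\nabla w|\omega\big).$$

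By (v),

$$\int\omega_0^D\le C+C\int_0^1(t+\sqrt\lambda)^{\beta-D-1}\,dt\lesssim\lambda^{(\beta-D)/2}.$$

The other two terms of $\omega$ are bounded in $L^D$. Hence $\|\omega\|_{L^D}^2\lesssim\lambda^{\theta-1}$. Moreover, $\omega\ge c>0$ and $\|\omega\|_{L^{2D}}^2\le C/\varepsilon$. We claim that

$$J\lesssim\lambda^{\theta-1}.\tag{15}$$

The term containing $\nabla w$ is bounded by Hölder's inequality. For the other term, use $W^{1,2}\subset L^\infty$ if $d=1$, and $W^{1,D'}\subset L^{d/(d-2)}$ if $d\ge3$. If $d=2$, then $\|w\|_{L^\ell}\le C\ell$, and interpolation gives

$$\int|w|\omega^2\le\|w\|_{L^\ell}\,\|\omega^2\|_{L^1}^{1-2/\ell}\,\|\omega^2\|_{L^2}^{2/\ell}\le C\ell\,\|\omega\|_{L^2}^2.$$

This proves (15).

*The region of small gradient.* Put $\rho=2C_0\sqrt\lambda$ and

$$\chi=\min\{1,(|\nabla u^*|/\rho-1)_+\}.$$

Then $|\nabla\chi|\le C\omega_0$ almost everywhere, and $1/\lambda\le C\omega_0^2$ wherever $\chi<1$. By (12) and (13),

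$$\Big|\int(1-\chi)we^m\big(\psi(U_1)-\psi(U_\tau)\big)\Big|\lesssim\varepsilon^{m+1}\lambda^pJ.\tag{16}$$

*The remaining region.* On the support of $\chi$ we have $|\nabla U_\sigma|\ge\frac12|\nabla u^*|\ge c/\omega_0$ for $0\le\sigma\le1$. There the field $Y_\sigma=\nabla U_\sigma/|\nabla U_\sigma|^2$ satisfies

$$|Y_\sigma|\le C\omega_0,\qquad |\nabla Y_\sigma|\le C\omega_0^2(1+|\nabla^2e|)\le C\omega^2,$$

where we used $\omega_0\le\varepsilon^{-1/2}$. Let $V_\sigma=\chi we^{m+1}Y_\sigma$, extended by zero. Using (12) and $|\nabla e|\le\varepsilon\omega$, we obtain

$$\|V_\sigma\|_{W^{1,1}}\lesssim\varepsilon^{m+1}J.$$

If $\psi$ is smooth, then

$$\int\chi we^m\big(\psi(U_1)-\psi(U_\tau)\big)=\int_\tau^1\!\!\int_\Omega V_\sigma\cdot\nabla\big(\psi(U_\sigma)\big)\,dx\,d\sigma.$$

By the divergence theorem and the trace inequality in $W^{1,1}$, the inner integral is at most $C\sup|\psi|\,\|V_\sigma\|_{W^{1,1}}$ in absolute value. Therefore

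$$\Big|\int\chi we^m\big(\psi(U_1)-\psi(U_\tau)\big)\Big|\lesssim\varepsilon^{m+1}J\sup|\psi|.\tag{17}$$

No derivative of $\psi$ appears in (17). It extends to bounded Borel $\psi$ by mollification and dominated convergence. Indeed, $U_1$ and $U_\tau$ have nonvanishing gradient on the support of $\chi$, so their preimages of null sets are null there.

Estimates (15)–(17) give (14). □

**Main Theorem 4.2.** *Assume (iii)–(v). For Newton's method ($m=1$), or for any method (1) ($m=2$), the step is defined and satisfies*

$$\nu(e_+)\le C\,\nu(e)^q\,\big(\log(1/\nu(e))\big)^C,\qquad q=m+\min\{1,\,p+\beta/D\},\tag{18}$$

*whenever $\nu(e)>0$ is small enough. The iteration converges to $u^*$ with R-order at least $q$ if $u_0-u^*$ is small in the maximum norm (for $m=2$) or in $W^{2,2D}$ (for $m=1$).*

*In particular, if all critical points of $u^*$ in $\overline\Omega$ are nondegenerate, one can take $q=\min\{m+1,\ m+p+d/2\}$.*

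**Proof.** First we check that $F'(u)^{-1}$ is uniformly bounded on $C(\overline\Omega)$ for small $\nu(e)$. For $m=2$ this is Lemma 2.1. For $m=1$, by (iii), it suffices to show that $\phi'(u^*+e)\to\phi'(u^*)$ in $L^{2D}$ as $e\to0$ in $C^1$.

Extend the functions to a neighbourhood of $\overline\Omega$ by a bounded extension operator. For small $\delta$, the set $\{|\nabla u^*|<\delta\}$ has small measure in $\Omega$. The rest of $\overline\Omega$ is covered by finitely many cubes, on each of which one partial derivative of $u^*+e$ stays away from zero for all small $e$. On such a cube, the image of Lebesgue measure under $u^*+e$ has a density bounded independently of $e$. So we may replace $\phi'$, with a uniformly small error in $L^{2D}$, by a continuous function. For a continuous function the convergence is clear.

Next, (4), (5) and Taylor's formula give $F'(u)e_+=Kg$, where

$$g=(-1)^me^m\int_0^1\tau^{m-1}\big(h(u^*+e)-h(u^*+\tau e)\big)\,d\tau+g_0,\qquad \|g_0\|_{L^\infty}\le C\|e\|^3.$$

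Here $g_0=0$ when $m=1$. By Lemma 4.1 and (12),

$$\|g\|_*\lesssim\varepsilon^q,\qquad \|g\|_{L^\infty}\le C\|e\|^m.$$

Write $b=\phi'(u)$, so that $e_+=Kg+K(be_+)$. The bound on $F'(u)^{-1}$ and (iii) imply

$$\|e_+\|_{W^{2,2D}}\le C\|e\|^m.\tag{19}$$

The function $v=e_+-Kg$ satisfies $F'(u)v=K(bKg)$. Hence

$$\|v\|\le C\|Kg\|_{L^{2D}}\le C\|Kg\|_{W^{1,D}}\le C\|g\|_*.$$

Since $v=K(b(v+Kg))$, the same bound holds for $\|v\|_{W^{1,D}}$. Thus $\|e_+\|_{W^{1,D}}\lesssim\varepsilon^q$. Together with (12), (19) and $q\le2m$, this proves (18).

Let $\ell_n=\log(1/\nu(u_n-u^*))$; we may assume that the iteration does not terminate. When $\ell_n$ is large, (18) gives

$$\ell_{n+1}\ge q\ell_n(1-\ell_n^{-1/2}).$$

So, if $\ell_0$ is large, $\ell_n$ grows geometrically and $\prod(1-\ell_n^{-1/2})>0$. It follows that $\ell_n\ge cq^n$, which gives the R-order.

For $m=2$, estimate (19) only requires $\|e\|$ to be small. So one step from a small neighbourhood in the maximum norm makes $\nu$ small. □

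We now show that nondegeneracy is typical, by a transversality argument of a standard kind (compare [20]). The additional hypothesis on $K$ holds for $C^2$ kernels and, by Schauder's estimate [10], for the Dirichlet Green operator.

**Theorem 4.3.** *Let $m=2$, assume (iii) and (iv), and let $K$ be bounded from $C^{0,1/2}(\overline\Omega)$ to $C^2(\overline\Omega)$. Let $r\ge2$ be an integer. For all $f\in C^r(\overline\Omega)$ outside a set that is both Haar null and meagre, every regular solution of (11) belongs to $C^2(\overline\Omega)$ and has only nondegenerate critical points. At each such solution, every method (1) converges locally with R-order at least three if $d\ge2$, and at least $\min\{3,5/2+p\}$ if $d=1$.*

**Proof.** A solution is of class $C^1$ by (iii), and then of class $C^2$ by the new hypothesis. The same argument shows that, at a regular solution, $F'(u)$ is invertible on $C^2(\overline\Omega)$.

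As $e\to0$ in $C^2$, the difference $\phi'(u+e)-\phi'(u)$ tends to zero uniformly and has bounded Lipschitz constant. So it tends to zero in $C^{0,1/2}$. It follows that $u\mapsto K\phi(u)$ is of class $C^1$ on $C^2(\overline\Omega)$. By the implicit function theorem, near each regular pair $(f_0,u^*)$ the solutions form a $C^1$ branch $f\mapsto u_f\in C^2(\overline\Omega)$.

Since $C^r$ is dense in $C^2$, we can choose $g_1,\dots,g_d\in C^r$ such that $F'(u^*)^{-1}g_i$ is close in $C^1$ to the coordinate function $x_i$. Extend the functions across $\partial\Omega$ by a bounded linear extension operator, and set

$$G(a,x)=\nabla u_{f+\sum a_ig_i}(x),\qquad a\in\mathbb R^d.$$

This map is of class $C^1$. If the branch is restricted to a small neighbourhood $\mathcal U$ of $f_0$, then $\partial_aG$ is invertible whenever $x\in\overline\Omega$ and $f+\sum a_ig_i\in\mathcal U$.

Near each zero of $G$ with $x\in\overline\Omega$, the zero set is thus a graph $a=A(x)$, and

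$$A'(x)=-(\partial_aG)^{-1}\nabla^2u_{f+\sum a_ig_i}(x).$$

So a degenerate critical point occurs only when $a$ is a critical value of one of countably many $C^1$ maps between open sets of $\mathbb R^d$. By Sard's theorem, these $a$ form a null set.

Hence the set of $f\in\mathcal U$ for which $u_f$ has a degenerate critical point meets every translate of $\operatorname{span}\{g_i\}$ in a null set. It is relatively closed in $\mathcal U$, so it is Haar null and nowhere dense. By separability, countably many branches cover all regular pairs. Main Theorem 4.2 completes the proof. □

The first two examples below show the limits of these theorems. Both use $\Omega=(-1,1)$ and $Kg=\int_{-1}^1g$. For this operator, an iteration started at $f+c$, with $c$ constant, reduces to the same iteration for the scalar function

$$P(c)=c-\int_{-1}^1\phi(f(x)+c)\,dx.$$

**Example 1.** Let $f(x)=-x^2$ and $\phi(z)=(-1)^m\max\{z,0\}^{m+p}$, where $0\le p<1/2$. Then $u^*=f$ is a regular solution with one nondegenerate critical point. For $0<c<1$,

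$$P(c)=c-(-1)^mBc^q,\qquad q=m+p+\tfrac12,\quad B>0.$$

From (4) and (5), for small $c_0>0$,

$$c_{n+1}=\binom{q-1}{m}B\,c_n^q\,(1+o(1))>0.$$

So the order is exactly $q$, for every $\alpha$. In particular, the order $5/2$ in Main Theorem 4.2 is attained, and the exceptional set in Main Theorem 3.3 can be nonempty.

**Example 2.** Let $P\in C^2(\mathbb R)$ have a simple zero $c^*$, and write $e=c-c^*$. Suppose that a method (1) satisfies

$$|e_+|\le C|e|^{2+\delta}\quad\text{for all small }e,\qquad 0<\delta<1.\tag{20}$$

By (5), $R_2=O(|e|^{2+\delta})$. The function $Q=P/e$ satisfies $Q''=-2R_2/e^3=O(|e|^{\delta-1})$. Since $P''=2Q'+eQ''$, we obtain

$$P''(c)-P''(c^*)=O(|c-c^*|^\delta).$$

Thus, for scalar equations, (20) forces a Hölder condition at the root.

Now take

$$\phi(z)=-\tfrac14\sum_{j\ge1}j^{-2}4^{-j}\cos(2^jz).$$

Then $\phi''$ is bounded and continuous, and $|\phi'|<1/4$. So the equations below have a unique solution, and it is regular.

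If an absolutely convergent series $\operatorname{Re}\sum a_j\exp(i2^jc)$ satisfies a Hölder condition of exponent $\delta$ at one point, then $a_j=O(2^{-j\delta})$. To see this, convolve it at that point with $2^j\kappa(2^j\cdot)$, where $\hat\kappa\in C_c^\infty(\frac12,2)$ and $\hat\kappa(1)=1$.

If $\mu$ is a single unit atom, the equation is $u=f+\phi(u)$ in $\mathbb R$. Here $|a_j|=j^{-2}/4$, so (20) fails for every $f$ and every $\delta>0$. Hence Main Theorem 3.3(a) fails for measures with atoms.

On $(-1,1)$, let $f$ be any function close to $-x^2$ in $C^2$. The method of stationary phase gives

$$\Big|\int_{-1}^1\exp(i2^jf(x))\,dx\Big|\sim C_f\,2^{-j/2},\qquad C_f>0.$$

So the coefficients of $P''$ have size $j^{-2}2^{-j/2}$, and (20) fails for all $\delta>1/2$. Thus, for $d=1$, the exponent $5/2$ in the one-step estimate cannot be raised even for almost every smooth $f$.

**Example 3.** For some boundary value problems, nondegeneracy is automatic. A nonconstant solution of $-u''=\phi(u)$ on an interval cannot have $u'=u''=0$ at a point, by uniqueness for the initial value problem. So Main Theorem 4.2 applies to every nonconstant regular solution of the Dirichlet problem. For the nonlinearity $z^{7/3}$ used in the examples of [12], it gives order at least $17/6$, whereas the Hölder theory gives $7/3$.

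Similarly, let $u^*$ be a positive solution of $-\Delta u=\phi(u)$ in a ball, vanishing on the boundary, with $\phi(0)\ge0$ and $\phi'$ locally Lipschitz. By [9], it is radial and its radial derivative is negative at all interior points other than the centre. Hopf's lemma extends this to the boundary. The Hessian at the centre is $-\phi(u^*(0))I/d$. It is nonzero, since otherwise the strong maximum principle would make $u^*$ constant. So, for $d\ge2$, the methods (1) have R-order at least three at every regular positive solution.

## 5. Final remarks

Our theorems complement the semilocal theory. Suppose that $k_2$ is continuous in $z$ and that the hypotheses of [12, Theorem 3.8] hold, with strict inequality in the upper bound on $\alpha$. Then the iterates converge and the operators $F'(u_n)^{-1}$ remain bounded, so the limit is regular. In the setting of Main Theorem 3.3, the same starting conditions therefore give R-order three for almost every $f$.

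The results concern the order of convergence. The constants depend on the solution and on $f$, and we do not compute them from data at $u_0$. We make no claim about efficiency relative to multipoint methods. For instance, two Newton steps with a frozen derivative already have order three when $F'$ is Lipschitz [17].

Finally, the integrals are assumed to be evaluated exactly. A quadrature rule is a measure with atoms, and Example 2 shows that the asymptotic gain can then disappear. Determining the range of errors over which it persists after discretization remains open, as does the sharp order for systems with smooth data.
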